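# The Price of Unweighted Eviction in Streaming Attention Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The BalanceKV algorithm of Kochetkova, Sheth, Han, Zandieh and Kapralov approximates streaming attention to precision $\varepsilon$ with $\widetilde O(e^{2\rho}\sqrt d/\varepsilon)$ cached tokens, where $d$ is the dimension and $\rho$ bounds the attention logits. It gives these tokens weights of very different sizes, whereas ordinary cache eviction runs plain attention on the tokens it keeps. We determine the cost of removing the weights.

For policies whose only memory is the cache, with one non-decreasing level counter per token, the optimal cache size is
$$\widetilde\Theta\big(e^{2\rho}\min\{\sqrt d\,\varepsilon^{-3/2},\ \varepsilon^{-2}\}\big)$$
whenever $d\ge\varepsilon^{-\Omega(1)}$. If also $d\le1/\varepsilon$ and weights in $[1,W]$ are allowed, the optimum is $\widetilde\Theta(e^{2\rho}\sqrt d\,\varepsilon^{-3/2}/W)$ for every $W\le e^{\rho}/\sqrt\varepsilon$. The lower bound comes from showing that an accurate unweighted cache changes too slowly to serve as working memory. The upper bound uses vector balancing on batches chosen by their geometry.

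## 1 Introduction

An autoregressive transformer keeps a key and a value for each past token, and every new query attends to all of them. For long contexts this cache dominates the memory used in generation. A common remedy is to discard most tokens and answer queries from the rest.

**Weights in compressed caches.** Eviction methods such as StreamingLLM [19] and H2O [20] apply the usual softmax to the retained tokens. Reservoir sampling [17] does the same and reaches error $\varepsilon$ with about $\varepsilon^{-2}$ tokens. BalanceKV [11] uses discrepancy theory to bring this down to about $\varepsilon^{-1}$, but it also changes the output rule. A token that has survived $\ell$ rounds of halving is counted $2^\ell$ times, and the cache holds tokens with many different values of $\ell$.

**Streaming without weights.** These weights could be an artifact of merge-and-reduce, since unweighted subsets of size about $\varepsilon^{-1}$ exist offline [12]. We show that they are needed unless the policy has additional memory. A cache that is maintained in a stream and is also unweighted requires about $\varepsilon^{-3/2}$ tokens, although either constraint alone permits $\varepsilon^{-1}$. We complement this lower bound with a matching algorithm.

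### 1.1 Related Work

Let keys and queries have norm at most $r$, and put $\rho=r^2/\sqrt d$. BalanceKV [11] stores $\widetilde O(e^{2\rho}\sqrt d/\varepsilon)$ weighted tokens, and the same paper proves a lower bound of $\Omega(\min\{\varepsilon^{-2},de^{2\rho}\})$ bits. For polylogarithmic $d$, Chen et al. [6] obtain nearly tight bounds on unrestricted streaming memory, including $\widetilde O(e^{\rho(1+o(1))}/\varepsilon)$ for large $\rho$.

Offline, Liberty, Andoni and Kleiner [12] find unweighted subsets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ for centered keys, with a nearly matching lower bound in a range of parameters. Centering can double $\rho$. Cohen [8] narrows their remaining gap. Weighted selection under bounded key-query similarity is studied in [7], and Shi and Gu [15] study the best unweighted subset for a known query.

The lower bounds in [6, 7, 11, 12] concern the summary at a single moment. Such an argument cannot exceed $\widetilde O(e^{2\rho}\sqrt d/\varepsilon)$ tokens, because summaries of that size exist. For unweighted streaming caches without additional memory, we know of no earlier upper bound better than that of sampling.

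Our tools have several sources. Balancing in a kernel feature space goes back to [13], and its use for key-value pairs to [11]. Recentering and rescaling keys before balancing is taken from [5, 6]. Batch sizes that depend on the level appear in quantile sketches [10]. The fact that estimating a sum of coins requires information about many of the coins underlies [4, 18]. Memory limits on online balancing were studied for load allocation in [1].

### 1.2 Overview of Our Contributions

1. We prove that cache size times weight range is $\widetilde\Omega(e^{2\rho}\sqrt d\,\varepsilon^{-3/2})$ when $\varepsilon^{-\Omega(1)}\le d\le1/\varepsilon$ (Theorem 3.2). For $d\ge1/\varepsilon$, reservoir sampling is optimal among unweighted policies up to logarithmic factors. BalanceKV, in contrast, beats sampling for all $d\ll\varepsilon^{-2}$.
2. We give a policy, BalanceEvict, that matches the lower bound in $\varepsilon$, $d$, $\rho$ and $W$ simultaneously (Theorem 3.1). In particular, a weight range of $\widetilde\Theta(\varepsilon^{-1/2})$ is necessary and sufficient to reach the cache size of BalanceKV.
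3. For bounded $\rho$, we determine how far rewritable scratch memory can replace weights (Theorems 3.2 and 3.4). It starts to help at about $\sqrt{d/\varepsilon}$ bits, and about $\sqrt d/\varepsilon$ bits restore the cache size of BalanceKV.

## 2 Technical Overview

We define the model and then explain the two bounds informally. Complete proofs are in the appendices.

### 2.1 Eviction Policies: Formulation and Motivation

After rescaling, the input is a stream of at most $n$ triples $(q_j,k_j,v_j)$ of vectors in the unit ball of $\mathbb R^d$. All norms are Euclidean. Write
$$f_q(k)=e^{\rho\langle k,q\rangle},\qquad Z_j(q)=\sum_{t\le j}f_q(k_t),\qquad N_j(q)=\sum_{t\le j}f_q(k_t)v_t.$$
The exact output at step $j$ is $\mathrm{Attn}_j=N_j(q_j)/Z_j(q_j)$. We assume $1\le\rho\le\ln n$, $d\le n$ and $1/n\le\varepsilon<1$. We put $L=\lceil\log_2n\rceil$, and tildes hide powers of $\log n$.

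**Definition 2.1.** An *$(s,W,M)$-policy* stores $M$ bits of scratch memory and a *cache* $\mathcal C$. The cache is a multiset of tokens $(k,v,\ell)$, where $\ell\in\{0,\dots,L\}$ is the token's *level*. The policy has free access to the step number and to an unlimited random tape, and its computation is unrestricted. Step $j$ has three parts.

1. The token $(k_j,v_j,0)$ is inserted. Without seeing $q_j$, the policy assigns each cached token a weight $w\in[1,W]$ for this step.
2. The output is $z_j=\sum_{\mathcal C}w f_{q_j}(k)v\big/\sum_{\mathcal C}w f_{q_j}(k)$.
3. The policy may read $q_j$, delete tokens, raise levels and rewrite the scratch memory. Fewer than $s$ tokens must remain.

The policy is *$\varepsilon$-accurate* if $\mathbb E\|z_j-\mathrm{Attn}_j\|\le\varepsilon$ for every fixed stream and every $j$. A *position-aware* policy also sees the arrival time of each cached token.

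For $W=1$ the output is plain attention on the cache. Levels provide the bookkeeping used by BalanceKV, so a policy with $W=1$ may remember how many halvings a token survived but cannot use that number in the softmax.

The error allowed in [11] is $\varepsilon\|\mathrm{softmax}\|_2\|V_j\|_F$, where $V_j$ is the matrix of values. For unit-norm values this lies between $\varepsilon$ and $e^\rho\varepsilon$. Our upper bounds therefore meet that criterion for unit-norm values. Our hard instances have unit-norm values, so for bounded $\rho$ the lower bound applies to that criterion as well.

### 2.2 The Lower Bound: An Unweighted Cache Changes Slowly

Take $W=1$, $M=0$ and bounded $\rho$. Divide the stream into $T\approx1/\varepsilon$ windows whose keys can be told apart by queries. Suppose each window accounts for about an $\varepsilon$ fraction of the stream. An accurate unweighted cache can then hold only $O(\varepsilon s)$ tokens of the window that has just ended. Deleted tokens never return, so the states at *all* $T$ window boundaries can be described together in $\widetilde O(s)$ bits.

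Now let each window contribute one random sign to each of $D$ counters, which later queries read. If $s\ll TD$, most signs remain undetermined given all the boundary states. Different windows also remain independent. Each counter is therefore uncertain by about $\sqrt T$, which causes attention error about $\sqrt{dT}/(TD)$. Choosing $D\approx\sqrt{d/\varepsilon}$ gives
$$s\gtrsim TD\approx\sqrt d\,\varepsilon^{-3/2}.$$
A long prefix of identical keys pointing away from the queries multiplies this bound by $e^{2\rho}$.

### 2.3 BalanceEvict: Small Batches Chosen by Geometry

Suppose we run merge-and-reduce with batch size $b$ and ignore the weights. Tokens waiting at low levels are overcounted, which costs about $b/s$. The roughly $s/b$ halvings at the highest active level have martingale errors totaling about $\sqrt{ds/b}/s$. For bounded $\rho$, the choice $b\approx\sqrt{d/\varepsilon}$ matches the lower bound.

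For general $\rho$ this calculation loses an exponential factor. To avoid the loss, we let the required size of a batch $B$ depend on its radius around the *midpoint* between the mean key of $B$ and the mean key of the cache. Two applications of Jensen's inequality then bound the variance of a halving by the attention mass of $B$ times that of the cache. These bounds add up well over all batches. A geometric lemma shows that a suitable batch exists whenever the waiting tokens are too heavy for some query.

## 3 Main Theoretical Results

**Theorem 3.1.** For every $W\ge1$, BalanceEvict is an $\varepsilon$-accurate $(s,W,0)$-policy with
$$s=\widetilde O\left(\frac{e^{2\rho}\sqrt d}{W\varepsilon^{3/2}}+\frac{e^{\rho}\sqrt d}{\varepsilon}\right).$$
On every fixed stream, all its outputs have error at most $\varepsilon/2$ with probability at least $1-8n^{-7}$.

**Theorem 3.2.** Let $h\ge1$ be an integer, and suppose that
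$$d\le\frac1\varepsilon\le\Big\lfloor\frac{d-1}{2h}\Big\rfloor^{h},\qquad n\ge e^{2\rho}\sqrt d\,\varepsilon^{-3/2}.$$
There is $\Phi=(2+h/\rho)^{O(h)}\log^{O(1)}n$ such that every $\varepsilon$-accurate $(s,W,M)$-policy with $M\le\sqrt d/(\Phi\varepsilon)$ satisfies
$$sW\ \ge\ \frac{e^{2\rho}}{\Phi}\cdot\frac{d}{\varepsilon^2\big(M+\sqrt{d/\varepsilon}\big)}.$$
For position-aware policies, the same bound holds without the factor $e^{2\rho}$.

When $d\ge\varepsilon^{-\Omega(1)}$ we can take $h$ constant, and then $\Phi$ is polylogarithmic. When $d=\log^a(1/\varepsilon)$ for a fixed $a>1$, we can take $h=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. In that case $\Phi=\widetilde O(\varepsilon^{-o(1)})$ provided $\rho\ge h$.

**Corollary 3.3.** Fix $c\in(0,1]$. Let $\varepsilon$ be sufficiently small, $d\ge\varepsilon^{-c}$ and $n\ge e^{2\rho}\varepsilon^{-2}$. The least $s$ for which an $\varepsilon$-accurate $(s,1,0)$-policy exists is
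$$\widetilde\Theta\big(e^{2\rho}\min\{\sqrt d\,\varepsilon^{-3/2},\varepsilon^{-2}\}\big).$$
If also $d\le1/\varepsilon$ and $1\le W\le e^\rho/\sqrt\varepsilon$, the least $s$ for $(s,W,0)$-policies is $\widetilde\Theta(e^{2\rho}\sqrt d\,\varepsilon^{-3/2}/W)$.

The next theorem shows that, for bounded $\rho$ and $W=1$, the dependence on $M$ in Theorem 3.2 is also tight.

**Theorem 3.4.** For every integer $1\le M\le n$ there is an $\varepsilon$-accurate $(s,1,O(M\log^2n))$-policy with
$$s=\widetilde O\left(\frac{e^{2\rho}\sqrt d}{\varepsilon}+\frac{e^{4\rho}d}{\varepsilon^2M}\right).$$

A freely rewritable score for every cached token, as in H2O, counts as scratch memory. Theorem 3.4 shows that the $\varepsilon^{-3/2}$ lower bound cannot extend to all policies with that much memory.

We now describe BalanceEvict. With the absolute constants $C_0,C_1\ge1$ of Lemmas 3.6 and 3.7, set
$$\delta=\frac{\varepsilon}{8L\sqrt d},\qquad A=\frac{\sqrt{160C_0\ln n}}{\delta},\qquad s_0=\frac{6\sqrt{C_1}\,\rho e^{2\rho}A}{\sqrt\varepsilon}.$$
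Let $\tau_0=0$ and $\tau_j=2^{\lfloor\log_2(j/s_0)\rfloor}$ for $j\ge1$. Let $W'$ be the largest power of two not exceeding $\min\{W,s_0\}$. Level $\ell$ is *open* at step $j$ if $2^\ell<W'\tau_j$. Safe blocks and SafeHalve are defined in Section 3.1.

> **Algorithm 1: BalanceEvict, step $j$**
>
> 1. Insert $(k_j,v_j,0)$.
> 2. Give each token of level $\ell$ the weight $\max\{2^\ell,\tau_{j-1}\}/\max\{1,\tau_{j-1}\}$ and output $z_j$.
> 3. While some open level contains a safe block $B$, apply SafeHalve to $B$.
> 4. If more than $Le^{\rho+1}A+4s_0/W'$ tokens remain, empty the cache.

### 3.1 SafeHalve

For a nonempty sub-multiset $U$ of the cache, define its mass, center and attention mass by
$$m(U)=\sum_U2^\ell,\qquad c_U=\frac1{m(U)}\sum_U2^\ell k,\qquad Z_U(q)=\sum_U2^\ell f_q(k).$$

**Definition 3.5.** A *block* is a nonempty sub-multiset $B$ of the cache whose tokens have a common level $\ell$. Put
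$$R(B,U)=\max_{k\in B}\Big\|k-\frac{c_B+c_U}{2}\Big\|.$$
The block is *safe* if, for $U=B$ or for $U=\mathcal C$,
$$|B|\,m(U)\ \ge\ 2^\ell A^2e^{2\rho R(B,U)}.\tag{1}$$

SafeHalve draws a sign $\eta$ for each token of $B$. It deletes the tokens with sign $-1$ and raises the others to level $\ell+1$. To treat numerator and denominator together, write $\bar v=(1,v)$, with coordinates $\bar v[0],\dots,\bar v[d]$. A random variable $\Delta$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Lemma 3.6.** For every safe block $B$ of level $\ell$, there is a distribution of signs such that, for all $\|q\|\le1$ and $0\le i\le d$,
$$\Delta_i(q)=2^\ell\sum_B\eta f_q(k)\bar v[i]$$
has variance proxy $2C_0Z_B(q)Z_{\mathcal C}(q)/A^2$.

SafeHalve uses this distribution. The variable $\Delta_i(q)$ is exactly the resulting change in $\sum_{\mathcal C}2^\ell f_q(k)\bar v[i]$.

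### 3.2 Existence of Safe Blocks

**Lemma 3.7.** Let $P$ consist of the cached tokens of level $\ell$. If $P$ contains no safe block, then

**(a)** $|P|\le e^{\rho+1}A$, and

**(b)** $\sum_Pf_q(k)\le C_1\rho^2e^{3\rho}\,2^\ell A^2/m(\mathcal C)$ for every $\|q\|\le1$.

We count stored tokens and do not optimize running time. In general, line 3 can find a safe block by exhaustive search. For bounded $\rho$ the search is unnecessary, since $R(B,U)\le2$ makes every sufficiently large block safe.

## 4 Conclusion

In dimension $d\ge\varepsilon^{-\Omega(1)}$, a policy can match the cache size of BalanceKV only by using a wide range of weights or substantial memory beyond the cache. With neither, the optimal rate is $\varepsilon^{-3/2}$ until sampling takes over at $d\approx1/\varepsilon$. We leave open the optimal dependence on $\rho$ for position-aware policies, the rate when both $d$ and $\rho$ are small, and a polynomial-time version of Theorem 3.1 for large $\rho$.

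## A Full Proofs

We use one elementary bound throughout. If $z=\widehat N/\widehat Z$ and $\|z\|\le1$, then $Z(z-N/Z)=(\widehat N-N)+z(Z-\widehat Z)$. Hence, for $Z>0$,
$$\|z-N/Z\|\le\big(\|\widehat N-N\|+|\widehat Z-Z|\big)/Z.\tag{2}$$
We also use $Z_j(q)\ge je^{-\rho}$.

### A.1 Proof of Theorem 3.1

**Validity.** The sequence $\tau_j$ is non-decreasing, and $W'\tau_j$ is a power of two. After step $j$, every token therefore satisfies $2^\ell\le\max\{1,W'\tau_j\}\le j$. So levels are at most $L$, open levels are below $L$, and the weights in line 2 lie in $[1,W]$. Each halving deletes or raises at least one token, so there are at most $nL$ halvings in total.

We analyze the policy without line 4 and show that, with high probability, that line never applies.

**Concentration.** Fix $j$ and $q$, and put $Z=Z_j(q)$. Let $E_{\ell,i}$ be the running sum of the increments $\Delta_i(q)$ over halvings at level $\ell$. Stop the process at the end of step $j$, or as soon as some $|E_{\ell,i}|$ exceeds $\delta Z$. Before the stop,
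$$Z_{\mathcal C}(q)\le Z+\sum_\ell E_{\ell,0}\le2Z.$$

Let $F_\ell$ be the sum of $2^\ell f_q(k)$ over all tokens that have so far reached level $\ell$, including tokens later deleted or raised. Halving $B$ at level $\ell$ increases $F_{\ell+1}$ by $Z_B(q)+\Delta_0(q)$. The blocks halved at a given level are disjoint, so $F_{\ell+1}\le F_\ell+E_{\ell,0}$. Since $F_0\le Z$, every $F_\ell$ is at most $2Z$ before the stop.

Consequently, the blocks halved at level $\ell$ have total attention mass at most $2Z$. This includes the block that triggers the stop, because its tokens were already counted in $F_\ell$. By Lemma 3.6, the conditional variance proxies of the increments of $E_{\ell,i}$ sum to at most $8C_0Z^2/A^2$. The exponential supermartingale bound gives, at the stopping time,
$$\Pr\big[|E_{\ell,i}|>\delta Z\big]\le2\exp\Big(-\frac{\delta^2A^2}{16C_0}\Big)=2n^{-10}.$$

Take a union bound over $j\le n$, $q\in\{0,q_j\}$, $\ell<L$ and $0\le i\le d$. There are at most $4n^3$ choices. With probability at least $1-8n^{-7}$, at every moment of every step $j$,
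$$\Big|\sum_{\mathcal C}2^\ell f_q(k)\bar v[i]-\sum_{t\le j}f_q(k_t)\bar v_t[i]\Big|\le\frac{\varepsilon Z_j(q)}{8\sqrt d}\qquad\text{for }q\in\{0,q_j\}\text{ and all }i.\tag{3}$$
Assume this event. Taking $q=0$ and $i=0$ gives $j/2\le m(\mathcal C)\le2j$ at the end of step $j$.

**Space.** After line 3, each open level holds at most $e^{\rho+1}A$ tokens by Lemma 3.7(a). Every other token has $2^\ell\ge W'\tau_j\ge W'j/(2s_0)$, so there are at most $4s_0/W'$ of those. Thus line 4 does not apply. Its threshold is $O(Le^\rho A+s_0/W)$, which is the claimed size.

**Accuracy.** The first output is exact. For $j\ge2$, put $q=q_j$, $Z=Z_j(q)$ and $\tau=\tau_{j-1}$. Up to a common factor, the output weights are $\max\{2^\ell,\tau\}$. They differ from $2^\ell$ only when $2^\ell<\tau$, and then by at most $\tau$.

All such levels were open at step $j-1$. Apply Lemma 3.7(b) at the end of that step, and count the new token separately. The total excess attention mass is at most
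$$\tau e^\rho+\tau\sum_{\ell:\,2^\ell<\tau}\frac{2C_1\rho^2e^{3\rho}2^\ell A^2}{j-1}
\le\Big(\frac{e^{2\rho}}{s_0}+\frac{2C_1\rho^2e^{4\rho}A^2}{s_0^2}\Big)Z\le\frac{\varepsilon Z}{8}.$$
Here we used $\tau\le(j-1)/s_0$, $j\le e^\rho Z$ and $s_0\ge16e^{2\rho}/\varepsilon$.

Together with (3), this bounds the errors of the numerator and the denominator by $\varepsilon Z/4$ each. By (2), the output error is at most $\varepsilon/2$. The error never exceeds $2$, so its expectation is at most $\varepsilon/2+16n^{-7}\le\varepsilon$. ∎

### A.2 Guarantees of SafeHalve

**Theorem A.1 (Gram–Schmidt walk [3]).** There is an absolute constant $C_0\ge1$ with the following property. For any finitely many vectors $u_t$ of norm at most $1$, there is a distribution of signs such that, for every $y$, the sum $\sum_t\eta_t\langle u_t,y\rangle$ has variance proxy $C_0\|y\|^2$.

*Proof of Lemma 3.6.* Choose $U$ satisfying (1), and put $z=(c_B+c_U)/2$ and $R=R(B,U)$. The feature map $\varphi(x)=(x^{\otimes p}/\sqrt{p!})_{p\ge0}$ satisfies $\langle\varphi(x),\varphi(y)\rangle=e^{\langle x,y\rangle}$.

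Set $x_k=\sqrt{\rho/R}\,(k-z)$ and $y_q=\sqrt{\rho R}\,q$, taking both to be zero if $R=0$. Then
$$f_q(k)\bar v[i]=f_q(z)\,\big\langle\varphi(x_k)\otimes\bar v,\ \varphi(y_q)\otimes e_i\big\rangle.$$
The two vectors in the inner product have squared norms at most $2e^{\rho R}$ and $e^{\rho R}$. Apply Theorem A.1, after rescaling, to the vectors $\varphi(x_k)\otimes\bar v$ in their finite-dimensional span. The signs do not depend on $q$ or $i$, and $\Delta_i(q)$ has variance proxy
$$2C_0\,4^\ell e^{2\rho R}f_q(z)^2.$$
By Jensen's inequality,
$$f_q(z)^2=f_q(c_B)f_q(c_U)\le\frac{Z_B(q)}{2^\ell|B|}\cdot\frac{Z_U(q)}{m(U)}.$$
The claim follows from (1) and $Z_U(q)\le Z_{\mathcal C}(q)$. ∎

### A.3 Existence of Safe Blocks

We first extract a subset that has small radius around a multiple of its own mean.

**Lemma A.2.** Let $P$ be a finite nonempty multiset of vectors with $\|x\|^2\le a$. Let $\lambda>0$ and $0<\gamma\le1$. There is a nonempty $B\subseteq P$, with mean $x_B$, such that
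$$\ln|B|-\lambda\max_{x\in B}\|x-\gamma x_B\|^2\ \ge\ \ln|P|-\lambda a-1.$$

*Proof.* Choose a nonempty $B\subseteq P$ and a vector $z$ maximizing
$$\Psi(B,z)=\ln|B|-\frac{\lambda}{|B|}\sum_{x\in B}\|x-z\|^2-\lambda\Big(\frac1\gamma-1\Big)\|z\|^2.$$
Optimality in $z$ gives $z=\gamma x_B$. Also $\Psi(B,z)\ge\Psi(P,0)\ge\ln|P|-\lambda a$.

Let $R^2$ and $\bar R^2$ be the maximum and the average of $\|x-z\|^2$ over $B$. Suppose $|B|\ge2$, and remove a farthest point while keeping $z$ fixed. This lowers the average by $(R^2-\bar R^2)/(|B|-1)$ and lowers $\ln|B|$ by at most $1/(|B|-1)$. Maximality forces $\lambda(R^2-\bar R^2)\le1$, which also holds when $|B|=1$. Hence $\ln|B|-\lambda R^2\ge\Psi(B,z)-1$. ∎

*Proof of Lemma 3.7.* We may assume that $P$ is nonempty.

**(a)** Apply Lemma A.2 to the keys with $a=\gamma=1$ and $\lambda=\rho/2$. Put $R=R(B,B)$. Since $\rho R\le\rho(R^2+1)/2$, we get $|B|e^{-\rho R}\ge|P|e^{-\rho-1}$. Condition (1) fails for $U=B$, which means $|B|e^{-\rho R}<A$. This proves (a).

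**(b)** Let $c=c_{\mathcal C}$ and $E=\mathrm{span}\{q,c\}$. Partition the unit ball of $E$ into $O(\rho^2)$ cells of diameter at most $1/\rho$. Group the tokens of $P$ by the cell containing the projection of their key. Let $P_0$ be the group with the largest sum of $f_q(k)$.

Let $p$ be a shortest projection of a key in $P_0$, and put $y=\|p\|\le1$. Every key in $P_0$ can be written as
$$k=p+\xi+k^\perp,\qquad \xi\in E,\quad\|\xi\|\le1/\rho,\quad k^\perp\perp E,\quad\|k^\perp\|^2\le1-y^2.$$
In particular $f_q(k)\le e^{\rho y+1}$ on $P_0$, so
$$\sum_Pf_q(k)\le O(\rho^2)\,|P_0|\,e^{\rho y}.\tag{4}$$

Put $R_0=(3-y)/2$ and $\lambda=\rho/R_0$. Apply Lemma A.2 to the vectors $k^\perp$ with $\gamma=1/2$. We obtain $B\subseteq P_0$ with
$$\ln|B|-\lambda R_\perp^2\ge\ln|P_0|-\lambda(1-y^2)-1,\qquad R_\perp=\max_{k\in B}\|k^\perp-c_B^\perp/2\|.$$
If $\xi_B$ is the mean of $\xi$ over $B$, then
$$k-\frac{c_B+c}{2}=\Big(k^\perp-\frac{c_B^\perp}2\Big)+\frac{p-c}{2}+\Big(\xi-\frac{\xi_B}2\Big).$$
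The first two terms are orthogonal, and $\|p-c\|\le1+y$. Therefore $R:=R(B,\mathcal C)\le R_1+3/(2\rho)$, where $R_1^2=R_\perp^2+(1+y)^2/4$.

Now use $2\rho R_1\le\lambda R_1^2+\rho R_0$ and the identity
$$1-y^2+\frac{(1+y)^2}{4}=R_0^2-(1-y)^2.$$
They give
$$\begin{aligned}
\ln|B|-2\rho R&\ge\ln|P_0|-\lambda\Big(1-y^2+\frac{(1+y)^2}4\Big)-\rho R_0-4\\
&\ge\ln|P_0|-2\rho R_0-4\\
&=\ln|P_0|+\rho y-3\rho-4.
\end{aligned}$$
Condition (1) fails for $U=\mathcal C$, so $|B|e^{-2\rho R}<2^\ell A^2/m(\mathcal C)$. Hence $|P_0|e^{\rho y}\le e^{3\rho+4}2^\ell A^2/m(\mathcal C)$. Substituting into (4) proves (b). ∎

### A.4 Proof of Corollary 3.3

For $d\le1/\varepsilon$, combine Theorem 3.1 with Theorem 3.2, taking $M=0$ and $h=\lceil2/c\rceil$. The first term in Theorem 3.1 dominates when $W\le e^\rho/\sqrt\varepsilon$.

For $d>1/\varepsilon$, the lower bound follows from Theorem 3.2 in a subspace of dimension $\lfloor1/\varepsilon\rfloor$, with $h=2$. For the upper bound, keep a uniform reservoir of $s-1$ tokens [17]. Outputs are exact for $j\le s$.

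For $j>s$, scale the cached sums by $(j-1)/(s-1)$ and put $Z=Z_j(q_j)$. The reservoir gives unbiased estimates of $N_{j-1}(q_j)$ and $Z_{j-1}(q_j)$, each with mean squared error at most
$$\frac j{s-1}\sum_{t<j}f_{q_j}(k_t)^2\le\frac{e^{2\rho}Z^2}{s-1}.$$
The new token is overcounted by at most $e^{2\rho}Z/(s-1)$. By (2), $s=O(e^{2\rho}/\varepsilon^2)$ suffices. ∎

### A.5 Proof of Theorem 3.4

We use the self-balancing walk [2]. Given a fixed sequence of at most $n$ vectors $u_t$ of norm at most $G$, it chooses signs online. The choice of $\eta_t$ uses only $\langle\sum_{t'<t}\eta_{t'}u_{t'},u_t\rangle$ and fresh randomness. For every fixed prefix and vector $y$, with probability $1-1/\mathrm{poly}(n)$,
$$\Big|\sum_t\eta_t\langle u_t,y\rangle\Big|=O(G\|y\|\log n).$$

**Features.** We combine random Fourier features [14] with random signs. For $p\in[M]$, read from the tape independent $g_p\sim\mathcal N(0,\rho I)$, uniform $b_p\in[0,2\pi]$ and uniform $\zeta_p\in\{\pm1\}^{d+1}$. Define
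$$\psi_p(k,v)=e^{\rho(\|k\|^2-1)/2}\cos(\langle g_p,k\rangle+b_p)\langle\zeta_p,\bar v\rangle,$$
$$\chi_p(q,i)=2e^{\rho(\|q\|^2+1)/2}\cos(\langle g_p,q\rangle+b_p)\zeta_p[i].$$
Then $\mathbb E[\psi_p\chi_p]=f_q(k)\bar v[i]$ and $|\chi_p|\le2e^\rho$. Also $|\psi_p|\le|\langle\zeta_p,\bar v\rangle|$, which has subgaussian norm $O(1)$.

Round each $\psi_p$ to a multiple of $1/n$. With high probability, all tokens and queries in the stream satisfy $|\psi_p|=\widetilde O(1)$ and
$$f_q(k_t)\bar v_t[i]=\frac1M\langle\psi(k_t,v_t),\chi(q,i)\rangle+r_t,\qquad |r_t|=\widetilde O(e^\rho/\sqrt M).$$

**The policy.** Define $\tau_j$ as before, with $s_0$ chosen below, and run one walk per level. At the end of step $j$, process the levels with $2^\ell<\tau_j$ in increasing order. Feed the tokens of each such level, in lexicographic order, to that level's walk as the vectors
$$u_t=\big(1,\ \psi(k_t,v_t)/\sqrt M,\ e_t\big),$$
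where $e_t$ is a new orthonormal direction for each token. Delete or raise each token according to its sign.

The $e_t$ components never contribute to the inner products used by a walk, so they need not be stored. The other components of all the walks occupy $O(M\log^2n)$ bits. If a norm bound, a walk or the size bound below fails, the policy empties the cache.

**Analysis.** Conditioned on the features and on the lower walks, the input of walk $\ell$ is fixed. Let $n_\ell$ be the number of tokens that have reached level $\ell$ by the end of step $j$. Testing against $y=(1,0,0)$ gives $n_{\ell+1}\le n_\ell/2+\widetilde O(1)$, so $n_\ell\le j/2^\ell+\widetilde O(1)$. All remaining tokens have $2^\ell=\max\{1,\tau_j\}$, and there are at most $2s_0+\widetilde O(1)$ of them.

Next test against $y=(0,\chi(q,i)/\sqrt M,(r_t)_t)$. Level $\ell$ contributes error $\widetilde O\big(2^\ell e^\rho\sqrt{1+n_\ell/M}\big)$ to each coordinate. Sum over the processed levels, add the overcount of the new token, and apply (2). With high probability the output error is
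$$\widetilde O\Big(e^{2\rho}\sqrt d\,\Big(\frac1{s_0}+\frac1{\sqrt{s_0M}}\Big)\Big).$$
An $s_0$ of the stated order makes this at most $\varepsilon/2$. Failures add at most $\varepsilon/2$ to the expected error. ∎

## B Lower Bound

We prove Theorem 3.2. In this appendix the coordinates of $\mathbb R^d$ are numbered $0,\dots,d'$, where $d'=d-1$. The hypotheses imply $d\ge5$ and $\varepsilon\le1/5$. Set
$$\beta=\min\Big\{1,\frac{\rho}{2h}\Big\},\qquad\kappa=(e/\beta)^h,\qquad\Lambda=C\log^2n,\qquad\Phi=10^{11}e^{4h}\kappa^4\Lambda^2,$$
where $C$ is a sufficiently large absolute constant. This $\Phi$ has the form required by the theorem.

### B.1 The Hard Stream

**Large $\varepsilon$.** Call the key-value pair $(-e_0,e_0)$ a *background token*. Consider $\lceil e^{2\rho}\rceil$ background tokens followed by the pair $(e_0,e_1)$ with query $e_0$. Coordinate $1$ of the exact output is at most $1/2$. Coordinate $1$ of the policy's output is at least $e^{2\rho}/(e^{2\rho}+sW)$. Accuracy therefore forces $sW\ge e^{2\rho}/3$.

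Since $\sqrt d\,\varepsilon^{-3/2}\le\varepsilon^{-2}$, this proves the theorem unless
$$\varepsilon\le\frac1{10^5\kappa^2\Lambda},\tag{5}$$
which we assume from now on.

**Parameters.** Let $D$ be the least multiple of $d'$ that is at least $10(M+\Lambda)+\sqrt{d/\varepsilon}$. Put
$$J=D/d',\qquad T=\Big\lfloor\frac{d'}{(25\kappa\varepsilon D)^2}\Big\rfloor.$$
Because $d\le\sqrt{d/\varepsilon}$, we have $D\le10(M+\Lambda)+2\sqrt{d/\varepsilon}$. The bound on $M$ and (5) then give $25\kappa\varepsilon D\le\sqrt{d'}$. Together with $D\ge\sqrt{d/\varepsilon}$, this yields
$$1\le T\le\frac1{625\kappa^2\varepsilon},\qquad J\le\frac1\varepsilon,\qquad \frac{d'}{1250\kappa^2\varepsilon^2D}\le TD\le\frac{\sqrt d\,\varepsilon^{-3/2}}{625\kappa^2}.\tag{6}$$

**Keys.** Let $g=\lfloor d'/(2h)\rfloor$, so that $T,J\le g^h$. Represent the elements $t\in[T]$ by distinct words $(t_1,\dots,t_h)\in[g]^h$, and do the same for $a\in[J]$. Choose orthonormal vectors $u_{p,x}$ and $u'_{p,x}$, for $p\in[h]$ and $x\in[g]$, all orthogonal to $e_0$. With $\theta=\sqrt{\beta/\rho}$ and $\alpha=\sqrt{1-2h\theta^2}$, define the unit vectors
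$$k_{t,a}=\alpha e_0+\theta\sum_{p=1}^h\big(u_{p,t_p}+u'_{p,a_p}\big).$$
Put $\Gamma=e^{\rho(\alpha^2+\alpha)}$. Since $\alpha^2\le\alpha\le1$, we have $\max\{1,e^{2\rho-4h}\}\le\Gamma\le e^{2\rho}$.

**The stream.** Let $n_0=\lceil e^h\Gamma TD\rceil$. The stream starts with $n_0-1$ background tokens and continues with $T$ windows. Window $t$ lists, in a fixed order, the $D$ *signal tokens*
$$(k_{t,a},\ X_{t,a,i}\,e_i),\qquad a\in[J],\ i\in[d'],$$
where the $X_{t,a,i}$ are independent uniform signs. All these tokens have query $0$.

*Checkpoint $t$* is the end of window $t$. To *probe* with $q$ at a checkpoint means to cut the stream there and append one background token with query $q$. The resulting stream has length at most $3e^h\Gamma TD\le n$ by (6), so the accuracy guarantee applies to it. Different probes at one checkpoint are alternative continuations of the same run. They see the same cache and the same weights.

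**The probes.** For $\sigma\in\{\pm1\}^h$, define the following vectors in the unit ball:
$$q_{t,\sigma}=\alpha e_0+\theta\sum_p\sigma_pu_{p,t_p},\qquad q'_{a,\sigma}=\alpha e_0+\theta\sum_p\sigma_pu'_{p,a_p}.$$
Let $\tilde f_q(k)=f_q(k)/f_q(-e_0)$ be the score relative to a background token. Then
$$\tilde f_{q_{t,\sigma}}(k_{t',a'})=\Gamma\exp\Big(\beta\sum_p\sigma_p\mathbf 1[t_p=t'_p]\Big),$$
and similarly for $q'_{a,\sigma}$. Write $\pi(\sigma)=\sigma_1\cdots\sigma_h$ and $\Gamma'=\Gamma(\sinh\beta)^h\ge\Gamma\beta^h$. Averaging over uniform $\sigma$ isolates one window or one index $a$:
$$\mathbb E_\sigma\,\pi(\sigma)\tilde f_{q_{t,\sigma}}(k_{t',a'})=\Gamma'\,\mathbf 1[t=t'],\qquad\mathbb E_\sigma\,\pi(\sigma)\tilde f_{q'_{a,\sigma}}(k_{t',a'})=\Gamma'\,\mathbf 1[a=a'].\tag{7}$$
Each signal token has relative score at most $e^h\Gamma$. For every probe, the exact sum of relative scores $\widetilde Z(q)$ therefore lies in $[n_0,2n_0]$. This sum does not depend on the signs $X$.

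### B.2 The States Have a Short Joint Description

Let $Y_t$ be the number of tokens of window $t$ that are in the cache at checkpoint $t$.

**Lemma B.1.** $\mathbb EY_t\le\dfrac{2sW}{\Gamma T}+4\kappa\varepsilon D$.

*Proof.* Probe with $q_{t,\sigma}$ at checkpoint $t$. Let $z_\sigma$ be the policy's output, let $z^*_\sigma$ be the exact output, and put $\mathrm{err}_\sigma=\|z_\sigma-z^*_\sigma\|$. Let $w_0\in[1,sW]$ be the total weight of the cached background tokens. Let $w_t\ge Y_t$ be the total weight of the cached tokens from window $t$.

Only background tokens contribute to coordinate $0$ of the numerator, so
$$\frac1{z_\sigma[0]}-1=\frac1{w_0}\sum_{\text{cached signal tokens}}w\,\tilde f_{q_{t,\sigma}}(k).$$
The exact output satisfies the same identity, with all signal tokens seen so far, unit weights, and $n_0$ in place of $w_0$. Moreover, $z^*_\sigma[0]\ge1/2$.

Suppose $\mathrm{err}_\sigma\le1/4$ for every $\sigma$. Then $|1/z_\sigma[0]-1/z^*_\sigma[0]|\le8\,\mathrm{err}_\sigma$. Subtract the two identities, multiply by $\pi(\sigma)$ and apply (7):
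$$\Gamma'\Big|\frac{w_t}{w_0}-\frac D{n_0}\Big|\le8\,\mathbb E_\sigma\mathrm{err}_\sigma.$$
Since $D/n_0\le1/(\Gamma T)$ and $\Gamma'\ge\Gamma/\kappa$, it follows that
$$Y_t\le\frac{sW}\Gamma\Big(\frac1T+8\kappa\,\mathbb E_\sigma\mathrm{err}_\sigma\Big).$$
The right side has expectation at most $2sW/(\Gamma T)$, because $8\kappa\varepsilon\le1/T$ by (6).

By Markov's inequality, some $\mathrm{err}_\sigma$ exceeds $1/4$ with probability at most $2^h\cdot4\varepsilon\le4\kappa\varepsilon$. On that event we use $Y_t\le D$. ∎

Let $\omega$ be the random tape. Let $\Pi_t$ consist of the cache and the scratch memory at checkpoint $t$, and put $\Pi=(\Pi_1,\dots,\Pi_T)$. Entropies are measured in bits; the standard facts we use are in [9].

**Lemma B.2.** $H(\Pi\mid\omega)\le TD/5+2\Lambda sW/\Gamma$. For a position-aware policy, the bound increases by at most $\Lambda s$.

*Proof.* We describe $\Pi$ by a prefix code. For each checkpoint $t$, record the scratch memory, the number of background tokens at each level, and $Y_t$. This takes at most $M+\Lambda$ bits.

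For each of the $Y_t$ surviving tokens of window $t$, record its place in the window and its sign. Treat deletion as level $L+1$. For each $\ell\le L+1$, record the first checkpoint, if any, at which the token's level is at least $\ell$. This takes at most $\Lambda$ bits per token.

Levels never decrease and deleted tokens never return, so these records determine $\Pi$. Hence
$$H(\Pi\mid\omega)\le T(M+\Lambda)+\Lambda\sum_t\mathbb EY_t.$$
Now apply Lemma B.1, together with $M+\Lambda\le D/10$ and $4\kappa\varepsilon\Lambda\le1/10$.

For a position-aware policy, also record the position and level history of each background token present at checkpoint $1$. There are fewer than $s$ of them, and each takes at most $\Lambda$ bits. ∎

### B.3 Accuracy Requires a Long Description

**Lemma B.3.** $H(\Pi\mid\omega)>TD/3$.

*Proof.* Define $S_{a,i}=\sum_tX_{t,a,i}$ and $S_a=(S_{a,i})_{i\in[d']}$. We build an accurate estimator of $S_a$ from the final state, and then show that a short description of $\Pi$ rules out such an estimator.

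*The estimator.* Probe with $q'_{a,\sigma}$ at checkpoint $T$, and let $z'_{a,\sigma}$ be the output with coordinate $0$ removed. Put
$$\widehat S_a=\frac1{\Gamma'}\,\mathbb E_\sigma\big[\pi(\sigma)\,\widetilde Z(q'_{a,\sigma})\,z'_{a,\sigma}\big].$$
This is a function of $(\Pi_T,\omega)$. By (7), replacing the policy's outputs by the exact ones gives $S_a$. Therefore
$$\mathbb E\|\widehat S_a-S_a\|\le\frac{2n_0\varepsilon}{\Gamma\beta^h}\le4\kappa\varepsilon TD\le\frac4{25}\sqrt{d'T},\tag{8}$$
where the last step uses the definition of $T$.

*Most signs remain uncertain.* Suppose that $H(\Pi\mid\omega)\le TD/3$, and let $\nu_{t,a,i}=\mathbb E[X_{t,a,i}\mid\Pi,\omega]$. A sign with mean $\nu$ has entropy at most $1-\nu^2/(2\ln2)$. Since $H(X\mid\Pi,\omega)=TD-H(\Pi\mid\omega)$, subadditivity of entropy gives
$$\sum_{t,a,i}\mathbb E\,\nu_{t,a,i}^2\le2\ln2\cdot\frac{TD}3\le\frac{TD}2.\tag{9}$$

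*The windows remain independent.* Let $X_t$ be the vector of signs in window $t$. For fixed $\omega$, the state $\Pi_0$ before the first window is fixed, and $\Pi_t$ is a function of $\Pi_{t-1}$ and $X_t$. Conditioning on $\Pi$ thus imposes a separate constraint on each $X_t$. So $X_1,\dots,X_T$ are independent given $(\Pi,\omega)$.

*The uncertainty accumulates.* Condition on $(\Pi,\omega)$ and fix $(a,i)$. Let $X'$ be an independent copy of $X$ under this conditioning, and put $\xi_t=X_{t,a,i}-X'_{t,a,i}$. The $\xi_t$ are independent and symmetric, with $|\xi_t|\le2$ and $\mathbb E\xi_t^2=2(1-\nu_{t,a,i}^2)$.

The Khinchin inequality [16] states that $\mathbb E|\sum_t\eta_tx_t|\ge\|x\|/\sqrt2$ for independent uniform signs $\eta_t$. Since $\widehat S_{a,i}$ is fixed under the conditioning,
$$\mathbb E|S_{a,i}-\widehat S_{a,i}|\ \ge\ \frac12\,\mathbb E\Big|\sum_t\xi_t\Big|\ \ge\ \frac1{2\sqrt2}\,\mathbb E\Big(\sum_t\xi_t^2\Big)^{1/2}\ \ge\ \frac1{\sqrt{8T}}\sum_t\big(1-\nu_{t,a,i}^2\big).$$
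The last step uses $\sum_t\xi_t^2\le4T$.

Remove the conditioning and average over $(a,i)$. By (9), the average absolute error is at least $\sqrt{T/32}$. Since $\|x\|_2\ge\|x\|_1/\sqrt{d'}$ in $\mathbb R^{d'}$,
$$\frac1J\sum_a\mathbb E\|\widehat S_a-S_a\|\ge\sqrt{\frac{d'T}{32}}>\frac4{25}\sqrt{d'T}.$$
This contradicts (8). ∎

*Conclusion of the proof of Theorem 3.2.* Lemmas B.2 and B.3 give
$$sW\ge\frac{\Gamma TD}{15\Lambda}.$$
Substitute $\Gamma\ge e^{2\rho-4h}$, the lower bound on $TD$ in (6), and $D\le12\Lambda(M+\sqrt{d/\varepsilon})$. We obtain
$$sW\ge\frac{e^{2\rho}}{\Phi}\cdot\frac d{\varepsilon^2\big(M+\sqrt{d/\varepsilon}\big)}.$$
For a position-aware policy, the two lemmas give $\Lambda s+2\Lambda sW/\Gamma\ge2TD/15$. Since $W,\Gamma\ge1$, this implies $sW\ge2TD/(45\Lambda)$. The same substitutions give the bound without the factor $e^{2\rho}$. ∎
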